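# The Breakdown Point of Supervised Contrastive Losses under Instance-Dependent Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real annotation errors depend on the input, but existing robust conditions for supervised contrastive losses assume that they do not. We determine how much instance-dependent noise a contrastive loss can tolerate when each input is mislabeled with probability at most $\gamma$. The answer is governed by the number $M$ of positives that the loss uses jointly. With one positive, the optimal breakdown point is exactly $1/3$, whatever the number of negatives. The same barrier applies to every loss that averages over its positives. Two positives suffice for noise rate $2/5$. In general, the optimal breakdown point is $1/2-\Theta(\log^2M/M^2)$, with constants independent of the number of classes. We also determine, up to a constant in the exponent, the best inequality between downstream error and noisy excess risk. A new loss, VoteCon, attains both rates without estimating the noise. It also handles imbalanced classes.

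## I. Introduction

Supervised contrastive learning uses labels only to decide which samples are positives of an anchor [2]. The loss sees the resulting embeddings, but not the name of their class. Robustness arguments for classification losses compare a prediction with a named label [4], so they do not transfer directly.

Cui, Zhang, Liu and Wang [1] gave a robust condition for contrastive losses. They showed that a loss is noise tolerant if its risk on independently drawn positives does not depend on the encoder. Their result covers symmetric noise, as well as transition matrices whose rows have equal norms and equal pairwise inner products. In both cases the noise is independent of the input given its class. Their analysis reduces to a single positive, although their proposed loss, SymNCE, combines many positives nonlinearly.

This leaves two questions. Can a contrastive loss tolerate noise that depends on the input? Do several positives provide robustness that one cannot?

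We answer both in the sampling model of [1], under bounded (Massart) noise [5]. Each input keeps its label with probability at least $1-\gamma$, and the noise is otherwise arbitrary, subject to the class balance assumed in [1]. At $\gamma=1/2$ the true label ceases to be identifiable. Write $h=1/2-\gamma$. Our contributions are the following.

- **An exact barrier for one positive.** The best single-positive loss tolerates every $\gamma<1/3$, and none tolerates $\gamma=1/3$. A loss with two positives tolerates $\gamma=2/5$.
- **The optimal number of positives.** To tolerate rate $1/2-h$, it is necessary and sufficient to use $\Theta(\log(1/h)/\sqrt h)$ positives. The lower bound makes no assumption on the form or smoothness of the loss.
- **The optimal margin.** For a loss with values in $[0,1]$, the best constant relating downstream error to noisy excess risk is $\exp\big(\Theta\big((\log^4(1/h)/(Mh^2))^{1/3}\big)\big)$. It becomes polynomial in $1/h$ exactly when $M$ reaches order $\log(1/h)/h^2$.

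Section II reviews earlier work. Section III states the main theorems and proves the impossibility results. Section IV constructs the matching losses, and Section V discusses existing ones.

## II. Related Works

### A. Learning with Label Noise

Ghosh, Kumar and Sastry [4] proved that symmetric classification losses tolerate symmetric noise. When the clean risk can be made zero, they also proved tolerance of the mean absolute error to class-conditional noise and to a form of input-dependent noise. Our definition follows this second setting: the hypothesis class is arbitrary, but contains a clean optimum. Recent work develops further symmetric classification losses [7]. The determinant loss of [8] handles unknown transition matrices that do not depend on the input.

### B. Supervised Contrastive Learning

The sampling model comes from Arora et al. [6]. Besides [1], guarantees under label noise include RINCE [3], the analysis of embedding losses in [9], and Class2Simi [10]. Nearest-neighbor selection of reliable samples is effective in practice [11], [12]. To our knowledge, earlier work neither proves tolerance of a contrastive loss to arbitrary bounded instance-dependent noise nor bounds the noise rate that such a loss can tolerate. VoteCon takes from [1] the idea of adding a reverse term, and from [11], [12] the idea of a vote among neighbors.

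### C. Polynomial Methods

The mean of a statistic of finitely many samples is a polynomial in their distribution [13]. This fact underlies recent sample lower bounds for dependence measures [14], [15]. Chebyshev polynomials give one-sided approximations in reliable learning [16], and trade-offs between degree and coefficient size are studied in [17]. Complex-analytic arguments with cube-root exponents appear in trace reconstruction [18], [19]. We use tools of these kinds, after reducing noise tolerance to inequalities for a single univariate polynomial.

## III. Breakdown Point of Contrastive Losses

### A. Preliminaries

**Notations.** Inputs have law $P$ and true labels $y(x)\in[C]$. An encoder $f$ is a measurable map into the unit sphere of $\mathbb R^d$, where $d\ge C-1$ is fixed. The noisy label $\tilde y$ has conditional law $p(x)$, so $p_c(x)=\Pr(\tilde y=c\mid x)$. Put
$$\pi_c=P(y=c),\qquad \tilde\pi_c=\mathbb E\,p_c(x),\qquad \tilde\rho_c(dx)=p_c(x)P(dx)/\tilde\pi_c .$$
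We write $e_a$ for a coordinate vector. Logarithms are natural.

**Contrastive risks.** As in [1], draw $c\sim\tilde\pi$. Then draw an anchor $x$ and positives $x_1^+,\dots,x_M^+$ independently from $\tilde\rho_c$, and $K$ negatives independently from $P$. A loss $\mathcal L$ is any bounded measurable function of their embeddings. We also allow $K=\infty$, meaning that $\mathcal L$ may depend on the law of $f(x)$ under $P$.

The noisy risk is $\widetilde{\mathcal R}(f)=\mathbb E\mathcal L$. The clean risk $\mathcal R(f)$ is the same quantity with $p(x)=e_{y(x)}$.

**Downstream error.** Let $\operatorname{err}(f)=\inf_gP(g(f(x))\ne y(x))$. Let $\operatorname{err}_{\rm lin}(f)\ge\operatorname{err}(f)$ be the infimum over linear probes $g(z)=\arg\max_c\langle v_c,z\rangle$, with ties counted as errors.

**Assumption III.1 (Bounded instance-dependent noise).** For a rate $\gamma=1/2-h\in(0,1/2)$, we have $p_{y(x)}(x)\ge1-\gamma$ for all $x$, and $\pi_c=\tilde\pi_c=1/C$ for all $c$.

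**Definition III.2.** A loss is *$\gamma$-tolerant* if the following hold for every distribution satisfying Assumption III.1.

1. $\mathcal R$ has a minimizer, and every minimizer $f^*$ has $\operatorname{err}(f^*)=0$.
2. $\widetilde{\mathcal R}(f^*)<\widetilde{\mathcal R}(f)$ whenever $f^*$ minimizes $\mathcal R$ and $f$ does not.

It has *margin $\kappa$* if, in addition, it takes values in $[0,1]$ and all such pairs satisfy
$$\widetilde{\mathcal R}(f)-\widetilde{\mathcal R}(f^*)\ge\kappa\operatorname{err}(f).$$

The first condition says that the loss solves the clean problem. The second says that, in every hypothesis class containing a clean minimizer, all noisy minimizers are clean minimizers.

### B. Main Theorems

Let $\gamma_M$ be the supremum of the rates tolerated by losses with $M$ positives. Let $\kappa_M(\gamma)$ be the supremum of their margins, or zero if none is $\gamma$-tolerant. Both quantities are nondecreasing in $M$, since a loss may ignore positives.

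**Theorem III.3 (Breakdown point).**

(a) For $C\ge3$, we have $\gamma_1=1/3$.

(b) For $C\ge2$, we have $\gamma_2\ge2/5$.

(c) There is an absolute constant $B$ such that, for all $C\ge6$ and $M\ge2$,
$$\Big(\frac{\log M}{39M}\Big)^2\le\frac12-\gamma_M\le\Big(\frac{B\log M}{M}\Big)^2 .$$

**Theorem III.4 (Optimal margin).** Fix $C\ge6$, and put
$$\ell=\log(1/h),\qquad \mathcal E=\Big(\frac{\ell^4}{Mh^2}\Big)^{1/3}.$$
There is $B=B(C)$ such that, whenever $h\le1/B$ and $B\ell/\sqrt h\le M\le\ell/(Bh^2)$,
$$e^{-B\mathcal E}\le\kappa_M(\gamma)\le e^{-\mathcal E/500}.$$

**Remark.** The margin gives a finite-sample guarantee. Suppose a finite class $\mathcal F$ contains a clean minimizer, and $\hat f$ minimizes the average loss on $N$ independent tuples. By Hoeffding's inequality, with probability at least $1-\eta$,
$$\operatorname{err}(\hat f)\le\kappa^{-1}\sqrt{2\log(2|\mathcal F|/\eta)/N}.$$
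By Theorem III.4 and monotonicity, $\kappa^{-1}$ can be polynomial in $1/h$ if and only if $M=\Omega(\ell/h^2)$.

### C. Important Lemmas

Fix a $\gamma$-tolerant loss. Let $\kappa$ be a margin for it, with $\kappa=0$ if no margin is assumed.

**Test encoders.** Take $x=(x_1,x_2)$ uniform on $[0,1]^2$, and let all labelings and noise vectors depend only on $x_1$. For one balanced labeling, choose a clean minimizer, and let $\mu_1,\dots,\mu_C$ be its class-conditional embedding laws. Choose measurable maps $\zeta_a$ that send the uniform law on $[0,1]$ to $\mu_a$. For any balanced labeling $y'$, define
$$f_{y'}(x)=\zeta_{y'(x_1)}(x_2).$$

The clean risk depends only on the unordered list of class-conditional embedding laws, and every such list is attainable for every balanced labeling. Hence, when the true labeling is $y$, the encoder $f_{\sigma\circ y}$ is a clean minimizer for every permutation $\sigma$. Since $x_2$ is independent of $(y,y')$, we also have
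$$\operatorname{err}(f_{y'})\ge\min_gP(g(y')\ne y).\tag{1}$$

For a probability vector $q$, draw the embeddings of the anchor and positives from $\sum_aq_a\mu_{\sigma(a)}$, and those of the negatives from $C^{-1}\sum_a\mu_a$. When $K=\infty$, supply the latter law to the loss. Let $\Phi(q)$ be $-\mathbb E\mathcal L$, averaged over $\sigma$. Then
$$\Phi(q)=\sum_{a_0,\dots,a_M}\theta(a_0,\dots,a_M)\,q_{a_0}\cdots q_{a_M}\tag{2}$$
is a symmetric polynomial. If $\mathcal L\in[0,1]$, its coefficients $\theta$ lie in $[-1,0]$. Writing $Q'_{ac}=\Pr(y'=a\mid\tilde y=c)$, we have
$$\frac1{C!}\sum_\sigma\widetilde{\mathcal R}(f_{\sigma\circ y'})=-\frac1C\sum_c\Phi(Q'_{\cdot c}).\tag{3}$$

The first lemma says that moving a few inputs around a cycle of classes cannot lower the risk.

**Lemma III.5.** Let $Q$ be doubly stochastic with diagonal entries at least $1-\gamma$. Let $a_1,\dots,a_j$ be distinct classes, where $j\ge2$, and put $a_{j+1}=a_1$. Let $p^i$ be probability vectors with $p^i_{a_i}\ge1-\gamma$. Then
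$$\sum_{i=1}^j\sum_cp^i_c\,(\partial_{a_i}-\partial_{a_{i+1}})\Phi(Q_{\cdot c})\ge j\kappa.\tag{4}$$
Moreover, $\Phi$ is not constant on the simplex.

*Proof.* By continuity, we may assume that $Q$ has positive entries and diagonal entries greater than $1-\gamma$.

Give a fraction $\varepsilon$ of class $a_i$ the noise vector $p^i$, and give the rest of that class the vector $(Q_{a_i\cdot}-\varepsilon p^i)/(1-\varepsilon)$. Give each other class $a$ the vector $Q_{a\cdot}$. For small $\varepsilon$, Assumption III.1 holds and $\Pr(y=a\mid\tilde y=c)=Q_{ac}$.

Let $y'$ move the chosen fraction of each class $a_i$ to $a_{i+1}$. This labeling is balanced, and
$$Q'=Q+\varepsilon\sum_i(e_{a_{i+1}}-e_{a_i})(p^i)^\top .$$
By (1), each $f_{\sigma\circ y'}$ has error at least $j\varepsilon/C$, so it is not a clean minimizer. Compare it with $f_{\sigma\circ y}$ and use (3). We find that
$$\sum_c\big[\Phi(Q_{\cdot c})-\Phi(Q'_{\cdot c})\big]$$
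is strictly positive and at least $j\kappa\varepsilon$. Thus $\Phi$ is not constant. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives (4). ∎

Define a univariate polynomial of degree at most $M$ by
$$\varphi(t)=(\partial_1-\partial_3)\Phi(t,1-t,0,\dots,0).$$

**Lemma III.6 (A necessary robust condition).** Let $C\ge6$ and $\gamma\ge1/3$. Then $\varphi(1-\gamma)>0$ and $\varphi(1-\gamma)\ge\kappa$. For every $t\in[0,\gamma]$,
$$|\varphi(t)|\le6h\,\varphi(1-t),\qquad |\varphi(t)|\le3\,\varphi(1-\gamma).\tag{5}$$

*Proof.* Consider a column of $Q$ with entries $t$ and $1-t$ and zeros elsewhere. By symmetry, the partial derivatives of $\Phi$ at its zero coordinates are equal. The other two exceed this common value by $\varphi(t)$ and $\varphi(1-t)$, respectively.

*Step 1: a three-cycle.* For $i\in\{1,2,3\}$, with indices modulo 3, let column $i$ be $(1-t)e_i+te_{i+1}$. Let $Q$ be the identity on the other classes. Apply (4) to the cycle $1\to2\to3\to1$ and to its reverse. In each case, give inputs moving from $a$ to $b$ the vector $(1-\gamma)e_a+\gamma e_b$. This yields
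$$2h\varphi(1-t)-(1-\gamma)\varphi(t)\ge\kappa,\qquad 2h\varphi(1-t)+\gamma\varphi(t)\ge\kappa.\tag{6}$$
Averaging with weights $\gamma$ and $1-\gamma$ gives $2h\varphi(1-t)\ge\kappa$. In particular, $\varphi(1-\gamma)\ge\kappa$. Since $1-\gamma\ge\gamma\ge1/3$, (6) also gives the first inequality in (5).

*Step 2: columns with different noise rates.* Take the first six columns to be
$$\begin{aligned}
&(1-\gamma)e_1+\gamma e_2,&&(1-\gamma)e_2+\gamma e_1,&&(1-\gamma)e_3+\gamma e_6,\\
&(1-t)e_4+te_3,&&(1-\gamma+t)e_5+(\gamma-t)e_3,&&(1-\gamma)e_6+te_4+(\gamma-t)e_5,
\end{aligned}$$
and extend by the identity. Put $\Delta_c=(\partial_1-\partial_3)\Phi(Q_{\cdot c})$. Then
$$\Delta_1=\varphi(1-\gamma),\qquad\Delta_3=-\varphi(1-\gamma),\qquad\Delta_4=-\varphi(t).$$
For the cycle $1\to3\to1$, (4) implies $\langle p^1-p^2,\Delta\rangle\ge0$. Take $p^1=(1-\gamma)e_1+\gamma e_i$ and $p^2=(1-\gamma)e_3+\gamma e_j$, first with $(i,j)=(4,1)$ and then with $(i,j)=(3,4)$. We obtain
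$$\gamma|\varphi(t)|\le(2-3\gamma)\varphi(1-\gamma),$$
which gives the second inequality in (5).

*Step 3: nondegeneracy.* Suppose $\varphi(1-\gamma)=0$. Then $\varphi\equiv0$ by Step 2. Choose $t_2,\dots,t_C>0$ with sum less than $\gamma$. Set $Q_{1a}=Q_{a1}=t_a$ for $a\ge2$, set the other off-diagonal entries to zero, and fill the diagonal to make $Q$ doubly stochastic.

Because $\varphi\equiv0$, the polynomial $(\partial_2-\partial_3)\Phi$ vanishes at columns 2 and 3. Apply (4) to $2\to3\to2$, with one noise vector clean and the other placing mass $\gamma$ on label 1. The two choices show that $(\partial_2-\partial_3)\Phi$ also vanishes at column 1.

This column ranges over an open subset of the simplex, so the polynomial vanishes on the whole simplex. By symmetry, so does every $(\partial_a-\partial_b)\Phi$. Then $\Phi$ is constant there, contradicting Lemma III.5. ∎

The next lemma shows that (5) forces rapid growth in the complex plane.

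**Lemma III.7.** Under the hypotheses of Lemma III.6, put $F=\varphi/\varphi(1-\gamma)$. Suppose that $64h\le r\le\gamma$, that $H\ge0$, and that $|F(s)|\le3e^H$ for complex $|s-\gamma|\le r$. Then
$$H\ge\frac1{11}\sqrt{\frac rh}\,\log\frac1{486h}.$$

*Proof.* We use the extended maximum principle [20]: a subharmonic function that is bounded above on a bounded domain, and has nonpositive upper limits at all but finitely many boundary points, is nonpositive.

Put $R=\sqrt r$ and $\tau=\sqrt{h/r}\le1/8$. On the half-disc $\{\Re z>0,\ |z|<R\}$, the function
$$u(z)=\log|F(\gamma+z^2)/3|$$
is subharmonic. It is at most $H$ on the arc and, by (5), at most zero on the diameter. The harmonic function
$$\omega(z)=\frac2\pi\arg\frac{R+iz}{R-iz}$$
equals one on the arc and zero on the diameter. For real $z$, it satisfies $\omega(z)=\frac4\pi\arctan(z/R)\le4z/(\pi R)$. Hence $u\le H\omega\le3H\tau$ on $[0,2\sqrt h]$.

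For real $v$ with $v^2\le2h$, apply the first inequality in (5) at $t=\gamma-v^2$. Since $1-t=\gamma+2h+v^2$, it gives
$$u(iv)\le-\Lambda,\qquad\text{where }\Lambda=\log\frac1{6h}-3H\tau .$$

Suppose $\Lambda>0$. Let $\omega_1(z)$ be the angle subtended at $z$ by the segment $[-i\sqrt{2h},i\sqrt{2h}]$, divided by $\pi$. The maximum principle gives $u+\Lambda\omega_1\le(H+\Lambda)\omega$. At $z=\sqrt{2h}$ we have $u=-\log3$, $\omega_1=1/2$ and $\omega\le2\tau\le1/4$. Therefore
$$\Lambda\le4\log3+8H\tau .$$
This also holds when $\Lambda\le0$. Substituting the definition of $\Lambda$ completes the proof. ∎

### D. Limits of Robustness

**Theorem III.8.** For $C\ge3$, no loss with one positive is $1/3$-tolerant.

*Proof.* Let classes $4,\dots,C$ be clean. Divide the remaining inputs into six cells of mass $1/(2C)$. On labels $1,2,3$, give these cells the six permutations of $(2/3,1/3,0)$ as noise vectors $p$.

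Define a second distribution by replacing these three coordinates, on the six cells, with $p'_c=2/3-p_c$. Let $y=\arg\max p$ and $y'=\arg\max p'$ be the respective true labelings. Both distributions satisfy Assumption III.1 with $\gamma=1/3$. Each of the first three classes of either labeling is split evenly between two classes of the other.

The pair $(x,x^+)$ has density $C\langle p(x),p(x^+)\rangle$ with respect to $P\otimes P$. On the six cells,
$$\langle p'(x),p'(x^+)\rangle=\tfrac43-\tfrac23-\tfrac23+\langle p(x),p(x^+)\rangle=\langle p(x),p(x^+)\rangle .$$
All other inner products are also unchanged. The two distributions therefore generate the same tuples and have the same noisy risk.

By (1), tolerance for the first distribution requires $\widetilde{\mathcal R}(f_y)<\widetilde{\mathcal R}(f_{y'})$. Tolerance for the second requires the reverse inequality. ∎

**Remark.** This obstruction is information-theoretic. No procedure that sees only single-positive tuples can distinguish the two class partitions.

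**Theorem III.9.** Let $C\ge6$. Every $\gamma$-tolerant loss satisfies
$$M\ge\frac1{39\sqrt h}\log\frac1{486h}.\tag{7}$$
If $h\le486^{-2}$ and $\ell/\sqrt h\le M\le\ell/(1500^3h^2)$, its margin is at most $e^{-\mathcal E/500}$.

*Proof.* For (7), we may assume $h<1/486$. Bernstein's lemma [20] states that a polynomial of degree at most $M$, bounded by one on $[-1,1]$, is bounded at $z\in\mathbb C$ by $\max_\pm|z\pm\sqrt{z^2-1}|^M$.

Apply it to $F/3$ in the variable $z=2s/\gamma-1$. On $|s-\gamma|\le\gamma$ we have $|z|\le3$, so $|F|\le3(3+\sqrt{10})^M\le3e^{2M}$. Lemma III.7 with $r=\gamma\ge1/3$ and $H=2M$ gives (7).

Now suppose the loss has margin $\kappa>0$. By (2),
$$|\varphi(s)|\le(M+1)(|s|+|1-s|)^M .$$
When $\Re s\in[1/4,3/4]$, we have $|s|+|1-s|\le1+4(\Im s)^2$. Since $\kappa\le\varphi(1-\gamma)\le M+1$, Lemma III.7 applies for $64h\le r\le1/12$ with
$$H=\log\frac{M+1}\kappa+4Mr^2 .$$

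Take $r=h(\mathcal E/\ell)^2/100$. The bounds on $M$ give $\mathcal E\ge1500\ell$ and $64h\le r\le1/100$. Also $Mr^2=\mathcal E/10^4$ and $\log(1/(486h))\ge\ell/2$. Thus
$$\log\frac{M+1}\kappa\ge\frac{\mathcal E}{220}-\frac{\mathcal E}{2500}\ge\frac{\mathcal E}{250}.$$
Finally, $\log(M+1)\le3\ell\le\mathcal E/500$, which proves the claim. ∎

## IV. VoteCon: An Optimally Robust Contrastive Loss

### A. Ideal Encoders

The main construction works under a weaker assumption.

**Assumption IV.1 (Separated noise).** There are parameters $0<h\le\lambda\le1-h$, $\bar\pi>0$ and $\beta\ge1$ such that
$$p_{y(x)}(x)\ge\lambda+h,\qquad p_c(x)\le\lambda-h\quad(c\ne y(x)),\qquad\bar\pi/\beta\le\pi_c\le\bar\pi .$$

Assumption III.1 implies this with $\lambda=1/2$, $\bar\pi=1/C$ and $\beta=1$. Symmetric noise of any rate below $(C-1)/C$ is also covered. In this more general setting, a loss may use these parameters and the frequency $\tilde\pi_c$ of the anchor's noisy class.

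Put $\nu=P/\bar\pi$, and define
$$k(x,x')=\max\{0,\langle f(x),f(x')\rangle\},\qquad k^*(x,x')=\mathbf 1\{y(x)=y(x')\},$$
$$\delta(x)=\int|k-k^*|(x,x')\,\nu(dx'),\qquad\bar\delta(x)=\min\{\delta(x),1/(2\beta)\}.$$
Call $f$ *ideal* if $k=k^*$ almost everywhere. For example, an encoder that maps the classes to the vertices of a regular simplex is ideal. A star denotes a quantity computed with $k^*$.

**Lemma IV.2.** Every encoder satisfies $\operatorname{err}_{\rm lin}(f)\le2\beta^2\,\mathbb E\bar\delta$.

*Proof.* In each class choose $x_c$ with $\bar\delta(x_c)\le\mathbb E[\bar\delta\mid y=c]$. Set $v_c=f(x_c)$ if $\delta(x_c)<1/(2\beta)$, and $v_c=0$ otherwise. Let
$$g_c(x)=\big|\max\{0,\langle v_c,f(x)\rangle\}-\mathbf 1\{y(x)=c\}\big|.$$
In both cases $\mathbb Eg_c\le2\beta\bar\pi\bar\delta(x_c)\le2\beta^2\pi_c\bar\delta(x_c)$. Whenever this probe errs, $\sum_cg_c(x)\ge1$. Taking expectations proves the bound. ∎

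To prove tolerance, it therefore suffices to show that, for every admissible noise, the minimizers of $\widetilde{\mathcal R}$ are exactly the ideal encoders. The clean distribution is one of the admissible cases.

### B. One and Two Positives

Write $b(x)=\int k(x,x')\,\nu(dx')$. The second loss below depends on $b$, and so uses $K=\infty$.

**Theorem IV.3.** The loss
$$\mathcal L_1=\tfrac49k(x,x^-)-\tfrac1Ck(x,x^+)$$
is $\gamma$-tolerant for every $\gamma<1/3$. The loss
$$\begin{aligned}\mathcal L_2={}&-k(x,x_1^+)k(x,x_2^+)+C\,|b(x)-1|\\&+\tfrac C8\big[2k(x,x_1^+)k(x,x^-)+k(x^-,x_1^+)k(x^-,x_2^+)\big]\end{aligned}$$
is $2/5$-tolerant.

*Proof.* Write $p,p',p''$ for the noise vectors at $x,x',x''$.

*One positive.* The risk of $\mathcal L_1$ is $\mathbb E_{x,x'\sim P}\,k(x,x')(4/9-\langle p,p'\rangle)$. Within a class, $\langle p,p'\rangle\ge(1-\gamma)^2>4/9$. For inputs in different classes, with error probabilities $s,t\le\gamma$,
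$$\langle p,p'\rangle\le(1-s)t+s(1-t)\le2\gamma(1-\gamma)<4/9 .$$
So the risk is minimized exactly when $k=k^*$.

*Two positives.* Define
$$W=\sum_cp_cp'_cp''_c-\tfrac18\big(\langle p,p'\rangle+\langle p,p''\rangle+\langle p',p''\rangle\big),$$
$$J_k[V]=\mathbb E_x\iint k(x,x')k(x,x'')\,V\,\nu(dx')\nu(dx'').$$
Since $\tilde\rho_c=p_c\nu$, the risk of $\mathcal L_2$ is $-J_k[W]+C\,\mathbb E|b-1|$. Put
$$\vartheta(x)=\frac{5p_{y(x)}(x)-3}2,\qquad u=\frac{58/3+70\vartheta}{1000},\qquad U=u(x)+u(x')+u(x'').$$
We claim that $W-U\ge0.003$ when the three true labels agree, and $W-U\le-0.003$ otherwise.

For fixed true labels, $W-U$ is affine in each noise vector. It suffices to check the vertices, where $5p$ equals $5e_y$ or $3e_y+2e_c$ with $c\ne y$. If $j$ of the three vectors are clean, then $1000U=58+70j$. A label at which $5p,5p',5p''$ have entries $(r,s,t)$ contributes $8rst-5(rs+rt+st)$ to $1000W$.

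If the true labels agree, the true label contributes $81,165,325,625$ for $j=0,1,2,3$. The other labels together contribute at least $-20$.

If they do not agree, a positive contribution requires three nonzero entries, at least one of which equals 2. The possibilities are:

| Entries | $(2,2,2)$ | $(2,2,3)$ | $(2,3,3)$ | $(2,2,5)$ | $(2,3,5)$ | $(2,5,5)$ |
|---|---|---|---|---|---|---|
| Contribution | 4 | 16 | 39 | 40 | 85 | 175 |

Two labels can contribute positively only if $j=0$ and all three supports coincide, in which case the total is $16+39$. Hence $1000W$ is at most $55,85,175,0$ for $j=0,1,2,3$. Comparing with $58+70j$ proves the claim in both cases.

Consequently,
$$J_{k^*}[W-U]-J_k[W-U]\ge0.003\,\mathbb E_x\big\|k(x,\cdot)^{\otimes2}-k^*(x,\cdot)^{\otimes2}\big\|_{L^1(\nu\otimes\nu)} .$$
Since $k\ge0$, the right side vanishes only for ideal encoders.

It remains to control
$$J_k[U]=\mathbb E[ub^2]+2\,\mathbb E\Big[b(x)\int k(x,x')u(x')\,\nu(dx')\Big].$$
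Symmetry of $k$ gives $\mathbb E\int k(x,x')u(x')\nu(dx')=\mathbb E[ub]$. Using $0\le u\le0.09$ and $0\le b\le C$, we get
$$|J_k[U]-3\mathbb Eu|\le0.27(C+1)\,\mathbb E|b-1|\le C\,\mathbb E|b-1| .$$
The risk is therefore at least $-J_k[W-U]-3\mathbb Eu$, with equality for ideal encoders. These are thus its only minimizers. ∎

### C. The VoteCon Loss

Define
$$a_c(x)=\int k(x,x')p_c(x')\,\nu(dx'),\qquad w_c(x)=a_c(x)-\lambda b(x).$$
Note that $b=\sum_ca_c$. Thus $w_c(x)>0$ means that label $c$ receives more than a share $\lambda$ of the similarity-weighted vote among the neighbors of $x$.

Let $\psi$ be a polynomial. Let $\hat\psi$ be a multilinear polynomial in $M$ variables with $\hat\psi(w,\dots,w)=\psi(w)$. For example, if $\psi(w)=\sum_{j\le M}\theta_jw^j$, one may take $\hat\psi(\xi)=\sum_j\theta_j\xi_1\cdots\xi_j$.

For a tuple with noisy label $c$ and negatives $x_0^-,\dots,x_M^-$, put
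$$\xi_i(x)=\frac{\tilde\pi_ck(x,x_i^+)-\lambda k(x,x_i^-)}{\bar\pi},\qquad\xi_i^0(x)=-\frac{\lambda k(x,x_i^-)}{\bar\pi}\qquad(1\le i\le M).$$
We define
$$\mathcal L_{\rm VoteCon}=-\hat\psi(\xi(x))+\frac\lambda{\tilde\pi_c}\Big[\hat\psi(\xi(x_0^-))-\hat\psi(\xi^0(x_0^-))\Big].\tag{8}$$
The first term rewards a vote for label $c$ at the anchor. The reverse term penalizes a vote for $c$ at an unrelated input.

Given $x$ and $c$, the $\xi_i(x)$ are independent with mean $w_c(x)$, and the $\xi_i^0(x)$ are independent with mean $-\lambda b(x)$. Hence $\widetilde{\mathcal R}(f)=-\mathbb E_{x\sim P}S(x)$, where
$$S=\sum_cp_c\psi(w_c)-\lambda\sum_c\big[\psi(w_c)-\psi(-\lambda b)\big].\tag{9}$$

**Theorem IV.4 (A sufficient robust condition).** Put $\varepsilon=h^2/(24\beta)$. Suppose that $\psi(0)=\psi'(0)=0$, that $\psi'\ge0$ on $\mathbb R$, and that
$$\psi'\ge1\ \text{ on }[h/(2\beta),1],\qquad\lambda|\psi''|\le\varepsilon\ \text{ on }[-2\lambda,0].$$
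Under Assumption IV.1, every ideal $f^*$ and every encoder $f$ satisfy
$$\widetilde{\mathcal R}(f)-\widetilde{\mathcal R}(f^*)\ge\frac{h^2}2\,\mathbb E\bar\delta\ge\frac{h^2}{4\beta^2}\operatorname{err}_{\rm lin}(f).\tag{10}$$
In particular, the noisy minimizers are exactly the ideal encoders.

*Proof.* Fix $x$ and write $y=y(x)$. Split $\psi=\psi_++\psi_-$, where $\psi_+(w)=\psi(\max\{w,0\})$ and $\psi_-(w)=\psi(\min\{w,0\})$. This splits (9) as $S=S_++S_-$.

*The main part.* We have
$$S_+=\sum_c(p_c-\lambda)\psi_+(w_c)\le(p_y-\lambda)\psi_+(w_y).$$
Equality holds for $k^*$, because $w_c^*<0$ for $c\ne y$. The difference $p_y(x')-\lambda$ is at least $h$ on class $y$ and at most $-h$ elsewhere. Therefore
$$w_y\le w_y^*-h\delta,\qquad h/\beta\le w_y^*\le1 .$$
The interval $[w_y^*-h\bar\delta,w_y^*]$ lies in $[h/(2\beta),1]$, where $\psi'\ge1$. Since $p_y-\lambda\ge h$, it follows that
$$S_+^*-S_+\ge h^2\bar\delta .\tag{11}$$

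*The remainder.* The function $\psi_-$ is nonpositive and nondecreasing, and $w_c\ge-\lambda b$. Hence $S_-\le0$ for every encoder.

Regard $S_-$ as a function of $a=(a_c)$ on the convex set $\{a\ge0,\ b\le2\}$. It vanishes at $a=0$, and
$$\frac{\partial S_-}{\partial a_j}=(p_j-\lambda)\psi_-'(w_j)-\lambda\sum_cp_c\psi_-'(w_c)+\lambda^2\sum_c\big[\psi_-'(w_c)-\psi_-'(-\lambda b)\big].$$
On $[-2\lambda,\infty)$, the function $\psi_-'$ is $(\varepsilon/\lambda)$-Lipschitz and bounded by $2\varepsilon$. Since $\sum_c(w_c+\lambda b)=b\le2$, each of the three terms is at most $2\varepsilon$ in absolute value.

We have $\|a-a^*\|_1\le\delta$ and $\|a^*\|_1\le1$. If $\delta\le1$, both vectors lie in the convex set, so $S_--S_-^*\le6\varepsilon\delta$. If $\delta>1$, use $S_-\le0$ and $S_-^*\ge-6\varepsilon$. In either case,
$$S_--S_-^*\le6\varepsilon\min\{\delta,1\}\le12\beta\varepsilon\bar\delta=h^2\bar\delta/2 .$$
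Combine this with (11), integrate over $x$, and apply Lemma IV.2. ∎

### D. Optimal Number of Positives

Let $T_m$ be the Chebyshev polynomial of degree $m$. On $[-1,1]$ it satisfies $|T_m|\le1$ and $|T_m'|\le m^2$. It is increasing on $[1,\infty)$, and
$$T_m(1+t^2/2)\ge\tfrac12(1+t)^m\ge2^{mt-1}\qquad(0\le t\le1).\tag{12}$$

Let $A$ be a polynomial that is strictly increasing on $[-2\lambda,1]$, with $A(0)=0$ and $A(-2\lambda)\ge-2$. Define $\psi$ by $\psi(0)=0$ and
$$\psi'(w)=\Big(\frac{T_m(1+A(w))-1}D\Big)^2,\qquad D=T_m\Big(1+A\Big(\frac h{2\beta}\Big)\Big)-1 .\tag{13}$$
On $[-2\lambda,0]$ we have $|\psi''|\le4m^2|A'|/D^2$. All hypotheses of Theorem IV.4 therefore hold provided that
$$\frac{4\lambda m^2}{D^2}\max_{[-2\lambda,0]}|A'|\le\frac{h^2}{24\beta}.\tag{14}$$

**Theorem IV.5.** Under Assumption IV.1, a VoteCon loss satisfies (10) with
$$M=O\Big(\sqrt{\beta\lambda/h}\;\log(\beta/h)\Big)$$
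positives and $M+1$ negatives. The implied constant is absolute.

*Proof.* Take $A(w)=w/\lambda$ and $t=\sqrt{h/(\beta\lambda)}\le1$. Condition (14) holds if $D\ge10m\sqrt\beta/h$, and (12) gives $D\ge2^{mt-1}-1$. Since $\beta/h\ge2$ and $1/t\le\sqrt{\beta/h}$, it suffices to take $m=\lceil B_0t^{-1}\log(\beta/h)\rceil$ for a large absolute constant $B_0$. The polynomial $\psi$ has degree $M=2m+1$. ∎

### E. Optimal Margin

The preceding loss can take exponentially large values. Additional positives reduce its range if they first vote in groups.

**Theorem IV.6.** There is $B_1=B_1(C)$ such that, whenever $B_1\ell/\sqrt h\le M\le\ell/h^2$, a rescaled VoteCon loss has margin at least $e^{-B_1\mathcal E}$.

*Proof.* Under Assumption III.1 we have $\lambda=1/2$ and $\beta=1$, and all the variables $\xi_i,\xi_i^0$ lie in $[-C/2,C/2]$.

For odd $n$, let $\operatorname{Maj}_n:[-1,1]^n\to[-1,1]$ be the multilinear extension of the majority function. Put $g(v)=\operatorname{Maj}_n(v,\dots,v)$. Differentiating the binomial tail gives
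$$g'(v)=g'(0)(1-v^2)^{(n-1)/2},\qquad g'(0)=\frac n{2^{n-1}}\binom{n-1}{(n-1)/2}\in[\sqrt n/2,\sqrt n].$$
Use $A(w)=g(w/C)$ in (13). If $n\le h^{-2}$, then $A(h/2)\ge h\sqrt n/(8C)$. By (12),
$$D\ge2^{mt-1}-1,\qquad t=\big(h\sqrt n/(4C)\big)^{1/2}.$$
Condition (14) holds if $D\ge5mn^{1/4}/h$.

Set $m=\lceil B_0\mathcal E\rceil$, where $B_0=B_0(C)$ is large, and let $n$ be the largest odd integer with $2mn+1\le M$. Since $M/\mathcal E=(M\sqrt h/\ell)^{4/3}$, such an $n\ge1$ exists when $B_1$ is large in terms of $B_0$. Also $\mathcal E\ge\ell$, so
$$\frac M{9m}\le n\le h^{-2},\qquad(mt)^4\ge\frac{m^3Mh^2}{144C^2}\ge\frac{B_0^3\ell^4}{144C^2}.$$
Choose $B_0$ so that $mt\ge12\ell$. Because $mn^{1/4}\le M\le h^{-3}$, the required bound on $D$ follows.

It remains to choose a bounded $\hat\psi$. Write
$$\frac{(T_m(1+v)-1)^2}{D^2}=\sum_{j\le2m}\theta_jv^j .$$
All roots of $T_m$ lie below 1, so $T_m(1+v)$ has nonnegative coefficients. Hence $\theta_j\ge0$ and $\sum_j\theta_j\le T_m(2)^2\le16^m$. Split $2mn+1$ of the variables into a single variable $\xi_1$ and blocks $\xi^{(1)},\dots,\xi^{(2m)}$ of size $n$. Define
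$$\hat\psi(\xi)=\xi_1\int_0^1\sum_j\theta_j\prod_{i=1}^j\operatorname{Maj}_n\big(s\xi^{(i)}/C\big)\,ds .$$
This polynomial is multilinear, and $\hat\psi(w,\dots,w)=w\int_0^1\psi'(sw)\,ds=\psi(w)$.

On the range of the variables, $|\hat\psi|\le16^mC/2$. So (8) is at most $C^216^m$ in absolute value. After rescaling to $[0,1]$, (10) gives margin at least $h^2/(8C^216^m)$. This is at least $e^{-B_1\mathcal E}$ for large $B_1$. ∎

### F. Proofs of the Main Theorems

Parts (a) and (b) of Theorem III.3 follow from Theorems III.8 and IV.3.

For the lower bound in (c), suppose a loss is tolerant with $h<(\log M/(39M))^2$. Then $486h\le1/M$, so (7) gives $M\ge\log M/(39\sqrt h)>M$, a contradiction.

For the upper bound, take $h=(B\log M/M)^2$. There is nothing to prove if $h\ge1/2$. Otherwise, for large $B$ we have $\log(1/h)\le2\log M$. Theorem IV.5 then needs $O(M/B)$ positives, which is at most $M$.

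Theorem III.4 follows from Theorems III.9 and IV.6. ∎

## V. Existing Losses under the Framework

### A. InfoNCE and RINCE

An average of single-positive losses has the same risk as one of its terms. Theorem III.8 therefore applies to InfoNCE and RINCE as formulated in [1], for any number of positives and negatives. No choice of temperature or weighting makes them $1/3$-tolerant.

### B. SymNCE

SymNCE is nonlinear in its positives, so Theorem III.8 does not apply to it. Consider its limit $M,K\to\infty$ on balanced encoders whose values are the vertices of a regular simplex. Up to a constant, its risk has the form (3), with
$$\Phi(q)=\sum_aq_a\big[\eta q_a+\log(1+\alpha q_a)\big],\qquad\alpha=e^\eta-1 .$$
Here $\eta>0$ is the gap between the two possible similarities, divided by the temperature. Thus
$$\varphi(t)=2\eta t+\log(1+\alpha t)+\frac{\alpha t}{1+\alpha t}.$$
This function is increasing and strictly concave, with $\varphi(0)=0$. For $\gamma\ge1/3$,
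$$(1-\gamma)\varphi(\gamma)>\gamma\varphi(1-\gamma)\ge2h\varphi(1-\gamma).$$
So the first expression in (6) is negative at $t=\gamma$. The perturbation in Lemma III.5 then gives an admissible distribution on which misassigning some inputs strictly lowers the SymNCE risk. Even with infinitely many positives, SymNCE can prefer an incorrect simplex encoder to the correct one at noise rate $1/3$.

### C. Nearest-Neighbor Selection

With unlimited positives and negatives, one can use $\psi(w)=\max\{w,0\}$ directly in (9). The argument for (11) shows that the minimizers are exactly the ideal encoders, for any positive class sizes. The first term of this loss is active only when the anchor's label wins the vote among its neighbors, which resembles the selection rules of [11], [12]. Together with the reverse term, this rule tolerates every rate below $1/2$.

## VI. Conclusion

Under bounded instance-dependent noise, the robustness available to a contrastive loss is determined by how many positives it uses jointly. One positive gives breakdown point exactly $1/3$. Order $\log(1/h)/\sqrt h$ positives are necessary and sufficient to tolerate rate $1/2-h$, and order $\log(1/h)/h^2$ are necessary and sufficient for a polynomial margin.

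The guarantees concern risk minimization over classes that contain a clean optimum, in the sampling model of [1]. For $M>1$, the lower bounds concern losses and not arbitrary learning algorithms. We have not studied optimization or run experiments, and the exact value of $\gamma_M$ for $M\ge2$ remains open.
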